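# Faster Equilibrium Approximation in Zero-Sum Games with Independent Hands through Recursive Private Chance Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In poker and related games, a terminal node can be evaluated for all $n$ private hands in nearly $O(n)$ time, so a traversal of the game costs little more than writing down a strategy. First-order methods reach an $\epsilon$-Nash equilibrium in $O(L/\epsilon)$ such traversals, where $L$ is the size of the betting tree. Standard variance reduction gives no further gain once evaluation is this fast. We present a sampling algorithm that does. It applies to two-player zero-sum games that begin with an independent deal of private hands, provided that the hands affect only the payoffs and that terminal evaluation can be run on any subset of hands at no greater cost per hand. Up to logarithmic factors and a factor of the tree's depth, it finds an $\epsilon$-Nash equilibrium in the expected time of $1+L/(\epsilon\sqrt n)$ traversals. If all moves after the deal are public, combining it with a known linear programming algorithm gives the time of $(L/\epsilon)^{4/5}$ traversals for every $n$, up to the same factors. The results are asymptotic.

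**Categories and Subject Descriptors:** I.2.1 [Artificial Intelligence]: Applications and Expert Systems—*Games*

**General Terms:** Algorithms, Theory

**Keywords:** Extensive games, equilibrium computation, chance sampling

## 1. INTRODUCTION

The time needed to solve a large extensive game iteratively is the number of iterations multiplied by the cost of each. Counterfactual Regret Minimization (CFR) [28] and its Monte Carlo variants [19] trade one factor against the other. Johanson *et al.* [14] changed this trade-off with Public Chance Sampling (PCS). Building on a technique for best responses [15], they handled all $n$ private hands of each player together and used the structure of the payoffs to evaluate a terminal node in $O(n)$ time instead of $O(n^2)$. Their variants that sampled one player's hand were slower than PCS, which suggests that private chance should be enumerated whenever such an evaluation exists.

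With fast evaluation, a full traversal takes time nearly linear in the number of information sets [17]. The remaining question is how many traversals' worth of time an equilibrium requires. For a fixed betting tree, CFR's guarantee is $O(1/\epsilon^2)$. Smoothing and mirror prox give $O(1/\epsilon)$ [13, 18, 21], as does the block-coordinate method of [6].

Several lines of work go beyond this rate in other senses.

- Variance reduction for saddle-point problems [1, 5] saves a factor of $\sqrt n$ when evaluation costs $n^2$. Its inner steps update every hand, so the saving disappears when a full evaluation also costs $O(n)$. Related coordinate methods exploit an explicit low-rank factorization [26], which a poker showdown lacks.
- Karmarkar *et al.* [16] solve matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. They leave a corresponding improvement in running time open.
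- Restarted smoothing [11] and linear programming [10, 27] can reach high accuracy, but pay for a condition number or for additional powers of the game's size.

In this paper, we show that the gain from fast evaluation and the gain from variance reduction can be obtained together. We consider zero-sum games that start with an independent deal, in which the hands affect only the payoffs and the terminal evaluation works on subsets of hands. Our algorithm, **Recursive Private Chance Sampling (RPCS)**, enumerates public chance and samples private chance, which is the reverse of PCS. It solves a corrected game on a random subset of the hands, by recursion, and uses the answer to update every hand.

Ignoring logarithmic factors and the depth of the tree, RPCS runs in the time of $1+L/(\epsilon\sqrt n)$ traversals, where $L$ is the size of the betting tree. Mirror prox, analyzed in the same norm, takes $L/\epsilon$. When $n\ge (L/\epsilon)^2$, solving the game thus costs about as much as computing one best response. When all moves after the deal are public, we also obtain the time of $(L/\epsilon)^{4/5}$ traversals for every $n$. To our knowledge, these are the first worst-case running times for this class that remain nearly linear in the cost of a fast traversal and improve polynomially on $1/\epsilon$.

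Several ingredients are borrowed. Using a corrected subsample as a preconditioner is due to Shamir *et al.* [23], and was carried to saddle points in [2]. The outer loop is the inexact proximal point method [22], used as in [1, 20]. Recursion on coarser problems comes from multigrid [4], and has been combined with random sketches for linear systems [7]. Our main lemma uses a leave-one-out argument in the style of [3]. What we add is that lemma, which controls the hands that were *not* sampled, and a recursion that needs only a black-box terminal evaluation.

## 2. BACKGROUND

We study two-player zero-sum games of the following form. Chance first deals player 1 a **hand** $i\in H_1$ with probability $p_i>0$, and independently deals player 2 a hand $j\in H_2$ with probability $q_j>0$. The sets are disjoint, $H=H_1\cup H_2$, and $n=\max\{|H_1|,|H_2|\}$.

Play then follows a finite extensive game tree $\Gamma$ with perfect recall, $M\ge2$ nodes and depth $D$. The actions, chance probabilities and information sets of $\Gamma$ do not depend on the hands. A player observes their own hand and their information set in $\Gamma$. If these information sets are all singletons, we say that the game has **public moves**, and $\Gamma$ is its public tree.

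Let $Z$ be the set of terminal nodes of $\Gamma$. At $z\in Z$, player 1 wins $u_z(i,j)\in[-1,1]$ from player 2. Let $f(z)>0$ be the product of the chance probabilities on the path to $z$, and define the **betting tree size**

$$L=\sum_{z\in Z}f(z)\ \ge 1 .$$

This is the expected number of terminal nodes that remain after one outcome is sampled at each chance node. In poker it is the number of terminal betting sequences, whatever the size of the deck.

The strategy used with hand $i$ is described by its **reach vector** $x_i\in[0,1]^Z$, where $x_i(z)$ is the product of the player's own action probabilities on the path to $z$. The possible reach vectors form a polytope $X_i$, a linear image of the sequence form [24]. A **profile** $x=(x^1,x^2)$ lists a reach vector for every hand of both players. Its value is

$$u(x^1,x^2)=\sum_{i\in H_1}\sum_{j\in H_2}p_iq_j\sum_{z\in Z}f(z)\,u_z(i,j)\,x_i(z)\,x_j(z).$$

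Its **gap** is $\operatorname{gap}(x)=\max_w\,[u(w^1,x^2)-u(x^1,w^2)]$, where $w$ ranges over profiles. A profile with gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium.

Time is counted in exact arithmetic operations, comparisons and random draws. The notation $\tilde O$ hides powers of $\log(nM/\epsilon)$.

### 2.1 Regularized Games

Give $\mathbb R^Z$ the inner product $\langle a,a'\rangle=\sum_z f(z)a(z)a'(z)$. Every $a\in[-1,1]^Z$ then has $\|a\|^2\le L$. For $i\in H_1$ and $j\in H_2$, define diagonal maps by

$$(A_{ij}a)(z)=-u_z(i,j)\,a(z),\qquad A_{ji}=-A_{ij}.$$

Set $A_{ij}=0$ when $i$ and $j$ belong to the same player. In particular $A_{ii}=0$, and every $A_{ij}$ has norm at most 1.

For nonnegative weights $\nu$ on the hands and any lists of vectors $x,y$, write

$$(A_\nu x)_i=\sum_j\nu_jA_{ij}x_j,\qquad \langle x,y\rangle_\nu=\sum_i\nu_i\langle x_i,y_i\rangle,\qquad \|x\|_\nu^2=\langle x,x\rangle_\nu .$$

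Antisymmetry and the Cauchy–Schwarz inequality give

$$\langle A_\nu x,x\rangle_\nu=0,\qquad\text{and}\qquad \|(A_\nu x)_i\|\le\|x\|_\nu\ \text{ if $\nu$ is a distribution.}\tag{1}$$

The true deal corresponds to the distribution $\pi$ with $\pi_i=p_i/2$ on $H_1$ and $\pi_j=q_j/2$ on $H_2$.

A **regularized game** $G(\nu,\mu,b)$ is given by weights $\nu$, a strength $\mu>0$, and a bonus $b_i\in\mathbb R^Z$ for each hand. Let $\Pi$ project each hand's vector onto its polytope $X_i$. A profile $x$ **solves** the game if

$$x=\Pi\big((b-A_\nu x)/\mu\big),\tag{2}$$

or equivalently if

$$\langle b_i-(A_\nu x)_i-\mu x_i,\ a-x_i\rangle\le0\quad\text{for every hand $i$ and every }a\in X_i.\tag{3}$$

A solution exists by Brouwer's theorem. Hands of weight zero do not influence the others, so the game can be solved on the support of $\nu$ and then extended to the other hands by (2). The solution is unique on the support by Lemma 1 in the appendix, and hence unique everywhere.

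### 2.2 Terminal Evaluation on Subsets

We access the payoffs only through an **evaluator**. Its input is a terminal node $z$, sets $S_1\subseteq H_1$ and $S_2\subseteq H_2$, and a real weight $w_k$ for each hand $k$ in these sets. It returns

$$\sum_{j\in S_2}u_z(i,j)w_j\ \text{ for all }i\in S_1,\qquad \sum_{i\in S_1}u_z(i,j)w_i\ \text{ for all }j\in S_2 .$$

We assume that on at most $m$ hands it takes time at most $T(m)\ge m$, where **$T(m)/m$ is nondecreasing**. Direct summation from a payoff table gives $T(m)=O(m^2)$. The case of interest is $T(m)=O(m\log m)$. A routine that is fast only on the complete set of hands does not give this bound.

Define

$$C(m)=M\big(T(m)+mD\log M\big),\qquad C=C(2n).\tag{4}$$

Apart from the factor $D\log M$, which pays for projections, $C$ is the cost of one full traversal. It is our unit of time.

### 2.3 Domains: Poker and Bluff

**Poker.** Hold'em hands are not quite independent, since no card can appear twice. This is handled exactly as follows. Deal the two hands and the board independently, and give payoff zero whenever cards collide. At each terminal node, divide the other payoffs by the probability of no collision among the cards dealt so far. Every profile keeps its value. In Texas hold'em this probability exceeds $1/2$, so rescaling the payoffs changes $\epsilon$ by less than a factor of two.

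The evaluation of [15] sorts the hands by rank and keeps running sums, with inclusion-exclusion for shared cards. It works on any subset of hands. With a fixed number of cards per hand, $T(m)=O(m\log m)$.

**Bluff.** In one round of Bluff, the dice are rolled independently and all bids are public. The evaluation in [14] groups the opponent's rolls by the number of dice matching the last bid. It also works on any subset of rolls.

## 3. RECURSIVE PRIVATE CHANCE SAMPLING

RPCS solves the regularized game $G(\pi,\mu,0)$ with $\mu$ of order $\epsilon/L$. We describe its three parts informally before giving the algorithm.

**Sampling with a Correction.** Suppose that we want the solution of $G(\nu,\alpha,b)$ and hold a profile $x$ at distance $\Delta$ from it. Draw $m$ hands from $\nu$, and let $\hat\nu$ be their empirical distribution. Use one traversal to compute

$$\hat b=b+A_{\hat\nu}x-A_\nu x .$$

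The sampled game $G(\hat\nu,\alpha,\hat b)$ gives every hand exactly the right values at $x$. At the true solution, its values are off by about $\Delta/\sqrt m$. Solving it therefore places the sampled hands within about $\Delta/(\alpha\sqrt m)$ of their targets, and $m$ of order $1/\alpha^2$ suffices for them.

The unsampled hands are updated by (2). A Lipschitz bound on this step loses another factor of $1/\alpha$, and would require $m$ of order $1/\alpha^4$. We show that this loss does not occur. An unsampled hand plays almost as it would have played had it been added to the sample, and once added it is exchangeable with the sampled hands.

**Raising the Regularization.** The sample is smaller than $H$ only if $\alpha$ is at least of order $1/\sqrt n$, while $\mu$ may be far smaller. We therefore add a quadratic pull towards the current profile, which raises the strength from $\mu$ to $\alpha$. Repeating this about $\alpha/\mu$ times makes constant progress on the original game. This is the source of the term $L/(\epsilon\sqrt n)$.

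**Recursion.** Solving each sampled game with a standard method would give back nearly all of the gain, so we solve it with RPCS itself. Each further level multiplies the strength by a factor $r$. Up to logarithms, it performs $r$ corrections for each correction of the level above, but on $r^2$ times fewer hands. For a polylogarithmic $r$, the total cost decreases geometrically from level to level.

### 3.1 Algorithm

Let $r$ be the least integer $r\ge2$ with

$$\lceil 6r\ln(2n)\rceil\cdot\lceil\log_4(3r)\rceil\le r^2/4,\tag{5}$$

so that $r=O(\log^2(4n))$. The procedure is shown in Algorithm 1. Its arguments are a distribution $\nu$ supported on at most $s$ hands, a strength $\mu$, a bonus $b$, a starting profile $x$, and the factor $\rho$ by which the error should shrink. Each call works on its own copy of the vectors, restricted to the support of its distribution.

**Algorithm 1** RPCS

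```
 1: function Solve(ν, s, μ, b, x, ρ):
 2:    if μ ≥ 2
 3:       repeat ⌈log₂(1/ρ)⌉ times:  x ← Π((b − A_ν x)/μ)
 4:       return x
 5:    α ← r · max{μ, 4/√s};   β ← μ/α;   m ← ⌈16/α²⌉
 6:    repeat ⌈(6/β) ln(1/ρ)⌉ times
 7:       b′ ← b + (α − μ) x
 8:       repeat ⌈log₄(3/β)⌉ times
 9:          ν̂ ← empirical distribution of m independent draws from ν
10:          b̂ ← b′ + A_ν̂ x − A_ν x
11:          ỹ ← Solve(ν̂, m, α, b̂, x, min{α, 4}/8)
12:          x ← Π((b̂ − A_ν̂ ỹ)/α)
13:    return x
```

Line 7 raises the regularization. We call one execution of lines 9 to 12 a **correction**. Each product with $A_\nu$ or $A_{\hat\nu}$ takes one evaluator call per terminal node, on the support of $\nu$. For products with $A_{\hat\nu}$, the unsampled hands receive weight zero.

### 3.2 Efficient Strategy Updates

One hand can be projected in $O(MD\log M)$ time by a known recursion [9, 11], which we include for completeness. To project $c\in\mathbb R^Z$, we minimize $\sum_z f(z)(a(z)-c(z))^2$ over the sequence form. Let $\sigma(z)$ be the player's own action sequence at $z$. Let $F_\sigma(t)$ be the least cost at and below a sequence $\sigma$ that has weight $t\ge0$. Then

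$$F_\sigma(t)=\sum_{z:\,\sigma(z)=\sigma}f(z)(t-c(z))^2+\sum_IF_I(t),\qquad F_I(t)=\min_{t_k\ge0,\ \sum_kt_k=t}\ \sum_kF_{Ik}(t_k),$$

where $I$ ranges over the information sets directly following $\sigma$, and $k$ over the actions at $I$.

By induction, each derivative $F'$ is continuous, strictly increasing, unbounded and piecewise linear, with no more pieces than there are sequences in its subtree. At a sequence, the derivatives add. At an information set, the actions of positive weight have equal marginal cost, so the inverse derivatives add, each taken to be zero below $F'_{Ik}(0)$.

There are $O(MD)$ pieces in total, and each sum is formed by sorting breakpoints. A pass down from weight 1 at the empty sequence then yields the projection and a strategy that realizes it.

### 3.3 Theoretical Analysis

All three theorems concern games of the form in Section 2, with an evaluator as in Section 2.2 and with $C$ defined by (4). The proofs are in the appendix. The first theorem gives linear convergence in regularized games.

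**THEOREM 1.** *Let $0<\mu\le1$ and $0<\rho\le1/2$, and let $x^*$ solve $G(\pi,\mu,b)$. From any profile $x$, the call* Solve$(\pi,2n,\mu,b,x,\rho)$ *returns a profile $x'$ with*

$$\mathbb E\|x'-x^*\|_\pi^2\le\rho^2\|x-x^*\|_\pi^2$$

*in time*

$$O\!\left(C\Big(1+\frac1{\mu\sqrt n}\Big)\log^3\frac{4n}{\mu}\,\log\frac1\rho\right).$$

Our main result follows by choosing $\mu$ and $\rho$.

**THEOREM 2.** *For every $0<\epsilon\le1$, a profile with gap at most $\epsilon$ can be computed in expected time*

$$O\!\left(C\Big(1+\frac{L}{\epsilon\sqrt n}\Big)\log^4\frac{4nL}{\epsilon}\right).$$

The gain in Theorem 2 is small when there are few hands. With public moves, this is exactly when the game's linear program has small treewidth, so the algorithm of Dong *et al.* [8] can take over.

**THEOREM 3.** *If the game also has public moves, then for every $n$ and every $0<\epsilon\le1$, a profile with gap at most $\epsilon$ can be computed in expected time $\tilde O\big(C\,(L/\epsilon)^{4/5}\big)$.*

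## 4. RESULTS

We now compare these guarantees with earlier ones. Table 1 lists the time per public node for games with public moves and $T(m)=O(m\log m)$.

| Method | Time per public node |
|---|---|
| Vanilla CFR with fast evaluation [14, 28] | $n/\epsilon^2$ |
| Smoothing or mirror prox with fast evaluation [13, 21] | $n/\epsilon$ |
| Variance reduction on explicit payoffs [1, 5] | $n^2+n^{3/2}/\epsilon$ |
| Linear programming by [8] | $n^3$ |
| **RPCS (Theorem 2)** | $n+\sqrt n/\epsilon$ |
| **Better of the last two (Theorem 3)** | at most $n/\epsilon^{4/5}$ |

**Table 1: Worst-case upper bounds for fixed $L$ and $D$, omitting logarithmic factors.**

With direct summation as the evaluator, Theorem 2 reproduces the third row, so that special case is not new. The new point is that the factor $\sqrt n$ survives every improvement in $T$, down to linear time.

**Poker.** Fix the betting rules of a hold'em game and the numbers of private and public cards, and let the deck grow. Then $L$ and $D$ are constants, and a profile occupies $O(N)$ numbers, where $N=nM$. The first-order bound is $\tilde O(N/\epsilon)$. Theorems 2 and 3 give

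$$\tilde O\!\left(N+\frac{N}{\epsilon\sqrt n}\right)\qquad\text{and}\qquad\tilde O\!\left(\frac{N}{\epsilon^{4/5}}\right).$$

These bounds hold for the unabstracted multi-round game, with card removal and with an arbitrary ranking of the hands on each board. For $\epsilon\ge1/\sqrt n$, the first is within logarithmic factors of the size of the output.

**Limitations.** We have run no experiments and have not optimized constants. In Texas hold'em $\sqrt n$ is about 36, which is less than the overhead in our analysis, so we claim no practical speedup at that size. Bluff satisfies our assumptions, but its betting tree grows exponentially with the number of dice, and the depth and logarithmic factors then outweigh $\sqrt n$. The theorems give an improvement in families where $n$ grows faster than these factors.

## 5. CONCLUSION

Fast terminal evaluation appeared to remove the reason for sampling private chance. We have shown that, in zero-sum games with an independent deal and an evaluator that works on subsets, the two techniques can be combined. Recursive sampling of hands improves the first-order running time by a factor of up to $\sqrt n$, apart from depth and logarithmic factors. With public moves, it also leads to a running time sublinear in $1/\epsilon$ for every number of hands.

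We have not proved a matching lower bound. The form $n+\sqrt n/\epsilon$ is optimal for the related problem of minimizing a sum of $n$ convex functions with proximal oracles [25], but we do not know how to transfer that result to games. Strongly correlated deals also remain open, as does obtaining a further gain from private cards dealt later in the game.

## 6. REFERENCES

[1] P. Balamurugan and F. Bach. Stochastic variance reduction methods for saddle-point problems. In *NIPS*, 2016.

[2] A. Beznosikov, G. Scutari, A. Rogozin, and A. Gasnikov. Distributed saddle-point problems under data similarity. In *NeurIPS*, 2021.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

[4] A. Brandt. Multi-level adaptive solutions to boundary-value problems. *Mathematics of Computation*, 31, 1977.

[5] Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. In *NeurIPS*, 2019.

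[6] D. Chakrabarti, J. Diakonikolas, and C. Kroer. Block-coordinate methods and restarting for solving extensive-form games. In *NeurIPS*, 2023.

[7] M. Dereziński, C. Musco, and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. In *SODA*, 2025.

[8] S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. In *STOC*, 2021. arXiv:2011.05365.

[9] G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer, and T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. In *NeurIPS*, 2022.

[10] G. Farina and T. Sandholm. Fast payoff matrix sparsification techniques for structured extensive-form games. In *AAAI*, 2022.

[11] A. Gilpin, J. Peña, and T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Mathematical Programming*, 133, 2012.

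[12] Y. Gu and Z. Song. A faster small treewidth SDP solver. arXiv:2211.06033, 2022.

[13] S. Hoda, A. Gilpin, J. Peña, and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 35(2), 2010.

[14] M. Johanson, N. Bard, M. Lanctot, R. Gibson, and M. Bowling. Efficient Nash equilibrium approximation through Monte Carlo counterfactual regret minimization. In *AAMAS*, 2012.

[15] M. Johanson, K. Waugh, M. Bowling, and M. Zinkevich. Accelerating best response calculation in large extensive games. In *IJCAI*, 2011.

[16] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[17] V. Kovařík, D. Milec, M. Šustr, D. Seitz, and V. Lisý. Revisiting game representations: The hidden costs of efficiency in sequential decision-making algorithms. arXiv:2112.10890, 2021.

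[18] C. Kroer, K. Waugh, F. Kılınç-Karzan, and T. Sandholm. Faster algorithms for extensive-form game solving via improved smoothing functions. *Mathematical Programming*, 179, 2020.

[19] M. Lanctot, K. Waugh, M. Zinkevich, and M. Bowling. Monte Carlo sampling for regret minimization in extensive games. In *NIPS*, 2009.

[20] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. In *NIPS*, 2015.

[21] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15(1), 2004.

[22] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5), 1976.

[23] O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

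[24] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2), 1996.

[25] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[26] A. W. Yu, Q. Lin, and T. Yang. Doubly stochastic primal-dual coordinate method for bilinear saddle-point problem. arXiv:1508.03390, 2015.

[27] B. H. Zhang and T. Sandholm. Sparsified linear programming for zero-sum equilibrium finding. In *ICML*, 2020.

[28] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. In *NIPS 20*, 2008.

## APPENDIX

For a real random variable $Y$, write $\operatorname{rms}Y=(\mathbb EY^2)^{1/2}$. This quantity obeys the triangle inequality. Directly from (2), a change of weights is equivalent to a change of bonus:

$$y\text{ solves }G(\nu,\alpha,b)\iff y\text{ solves }G\big(\nu',\alpha,\ b+(A_{\nu'}-A_\nu)y\big).\tag{6}$$

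**LEMMA 1.** *Let $\nu$ be any nonnegative weights. If $x$ solves $G(\nu,\mu,b)$ and $y$ solves $G(\nu,\mu,b')$, then*

$$\mu\|x-y\|_\nu^2\le\langle b-b',x-y\rangle_\nu,\qquad\text{and hence}\qquad\|x-y\|_\nu\le\|b-b'\|_\nu/\mu .$$

**Proof.** Add (3) for $x$ with $a=y_i$ to (3) for $y$ with $a=x_i$. This gives

$$\mu\|x_i-y_i\|^2\le\langle b_i-b'_i-(A_\nu(x-y))_i,\ x_i-y_i\rangle .$$

Sum with weights $\nu_i$. The term containing $A_\nu$ vanishes by (1). The second claim follows by Cauchy–Schwarz. □

The next lemma is the main step. Part (a) concerns the sampled hands, and part (b) concerns all hands.

**LEMMA 2.** *Let $\nu$ be a distribution, let $y$ solve $G(\nu,\alpha,b)$, let $x$ be a fixed profile, and put $\Delta=\|x-y\|_\nu$. Let $\hat\nu$ be the empirical distribution of $m\ge16/\alpha^2$ independent draws $i_1,\dots,i_m$ from $\nu$. Let $\hat y$ solve $G(\hat\nu,\alpha,\hat b)$, where $\hat b=b+(A_{\hat\nu}-A_\nu)x$. Then*

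$$\text{(a)}\ \ \operatorname{rms}\|\hat y-y\|_{\hat\nu}\le\Delta/4,\qquad\qquad\text{(b)}\ \ \operatorname{rms}\|\hat y-y\|_{\nu}\le\Delta/3 .$$

**Proof.** Put $\delta=x-y$ and $e=(A_{\hat\nu}-A_\nu)\delta$. For a fixed hand $i$ and a random hand $j\sim\nu$, the vector

$$\xi_{ij}=A_{ij}\delta_j-(A_\nu\delta)_i$$

has mean zero and satisfies $\mathbb E\|\xi_{ij}\|^2\le\Delta^2$.

*(a)* By (6), $y$ solves $G(\hat\nu,\alpha,\hat b-e)$. Lemma 1 gives $\|\hat y-y\|_{\hat\nu}\le\|e\|_{\hat\nu}/\alpha$. By symmetry among the draws, $\mathbb E\|e\|_{\hat\nu}^2=\mathbb E\|e_{i_1}\|^2$. Since $A_{i_1i_1}=0$,

$$e_{i_1}=\frac1m\sum_{l=2}^m\xi_{i_1i_l}-\frac1m(A_\nu\delta)_{i_1}.$$

Given $i_1$, the terms of the sum are independent with mean zero. The last term is then fixed, with norm at most $\Delta/m$ by (1). Hence $\mathbb E\|e_{i_1}\|^2\le\Delta^2/m$, and (a) follows from $\alpha^2m\ge16$.

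*(b)* Draw one more independent hand $i_0\sim\nu$. Since $\hat y$ does not depend on $i_0$,

$$\operatorname{rms}\|\hat y-y\|_\nu=\operatorname{rms}\|\hat y_{i_0}-y_{i_0}\|.\tag{7}$$

Let $\nu^+$ be $\hat\nu$ with an additional weight of $1/m$ on $i_0$. Let $y^+$ solve $G\big(\nu^+,\alpha,\ b+(A_{\nu^+}-A_\nu)x\big)$.

We first compare $y^+$ with $y$. Put $e^+=(A_{\nu^+}-A_\nu)\delta$. As in (a), equation (6) and Lemma 1 give

$$\sum_{l=0}^m\|y^+_{i_l}-y_{i_l}\|^2\le\frac1{\alpha^2}\sum_{l=0}^m\|e^+_{i_l}\|^2 .$$

Both $y^+$ and $e^+$ are symmetric functions of the $m+1$ draws. On each side, therefore, all terms have the same expectation. Since $A_{i_0i_0}=0$, we have $e^+_{i_0}=\frac1m\sum_{l=1}^m\xi_{i_0i_l}$, whose second moment is at most $\Delta^2/m$. Thus

$$\operatorname{rms}\|y^+_{i_0}-y_{i_0}\|\le\Delta/4.\tag{8}$$

Next we compare $y^+$ with $\hat y$. Put $R=\|x_{i_0}-y^+_{i_0}\|$. By (8), $\operatorname{rms}R\le\Delta+\Delta/4$. By (6), $y^+$ solves $G(\hat\nu,\alpha,\hat b+g)$, where

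$$g_i=\frac1mA_{ii_0}\big(x_{i_0}-y^+_{i_0}\big).$$

Every $g_i$ has norm at most $R/m$, so Lemma 1 gives $\|y^+-\hat y\|_{\hat\nu}\le R/(\alpha m)$.

Now apply (2) to both solutions at the hand $i_0$. We have $g_{i_0}=0$, and projection does not increase distances. With (1), this gives

$$\|y^+_{i_0}-\hat y_{i_0}\|\le\frac{\|(A_{\hat\nu}(y^+-\hat y))_{i_0}\|}{\alpha}\le\frac{R}{\alpha^2m}\le\frac R{16}.\tag{9}$$

By (8) and (9), the quantity in (7) is at most $\Delta/4+5\Delta/64=21\Delta/64\le\Delta/3$. □

The last lemma is a standard estimate for an inexact proximal step.

**LEMMA 3.** *Let $0<\mu<\alpha$ and $\beta=\mu/\alpha$. Fix a profile $c$. Let $x^*$ solve $G(\nu,\mu,b)$, and let $y$ solve $G(\nu,\alpha,b+(\alpha-\mu)c)$. If a random profile $x'$ satisfies $\mathbb E\|x'-y\|_\nu^2\le\frac\beta3\|c-y\|_\nu^2$, then*

$$\mathbb E\|x'-x^*\|_\nu^2\le(1-\beta/3)\,\|c-x^*\|_\nu^2 .$$

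**Proof.** We omit the subscript $\nu$. By (3), $y$ also solves $G(\nu,\mu,b+(\alpha-\mu)(c-y))$. Lemma 1 then gives $\langle c-y,y-x^*\rangle\ge\beta\|y-x^*\|^2$. Expanding the square,

$$\|c-x^*\|^2\ge\|c-y\|^2+(1+2\beta)\|y-x^*\|^2 .$$

Also $\|x'-x^*\|^2\le(1+\beta)\|y-x^*\|^2+(1+1/\beta)\|x'-y\|^2$. Taking expectations and using $1+2\beta\le3$,

$$\mathbb E\|x'-x^*\|^2\le(1+\beta)\Big(\|y-x^*\|^2+\tfrac13\|c-y\|^2\Big)\le\frac{1+\beta}{1+2\beta}\,\|c-x^*\|^2 .$$

The last factor is at most $1-\beta/3$. □

**Proof of Theorem 1.** The strength at least doubles from a call to its recursive calls, so the recursion has bounded depth. Both parts of the proof use induction from the deepest calls upwards.

*Accuracy.* We show that every call Solve$(\nu,s,\mu,b,x,\rho)$ returns $x'$ with

$$\mathbb E\|x'-x^*\|_\nu^2\le\rho^2\|x-x^*\|_\nu^2,$$

where $x^*$ solves $G(\nu,\mu,b)$. If $\mu\ge2$, then by (1) the map on line 3 contracts $\|\cdot\|_\nu$ by a factor of at most $1/2$. It fixes $x^*$, so the claim holds.

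Suppose that $\mu<2$. Consider one correction, and condition on everything before it. Let $y$ solve $G(\nu,\alpha,b')$, let $\Delta=\|x-y\|_\nu$, and let $\hat y$ solve $G(\hat\nu,\alpha,\hat b)$. Since $\mathbb E\|x-y\|_{\hat\nu}^2=\Delta^2$, Lemma 2(a) gives $\operatorname{rms}\|x-\hat y\|_{\hat\nu}\le5\Delta/4$. The induction hypothesis, applied conditionally on the sample, then gives

$$\operatorname{rms}\|\tilde y-\hat y\|_{\hat\nu}\le\frac\alpha8\cdot\frac{5\Delta}4 .$$

Let $x^{\rm new}$ be the result of line 12. By (1) and (2), every hand $i$ in the support of $\nu$ satisfies $\|x^{\rm new}_i-\hat y_i\|\le\|\tilde y-\hat y\|_{\hat\nu}/\alpha$. With Lemma 2(b),

$$\operatorname{rms}\|x^{\rm new}-y\|_\nu\le\frac{5\Delta}{32}+\frac\Delta3\le\frac\Delta2 .$$

The target $y$ stays fixed during the loop on line 8. That loop therefore multiplies the expected squared distance to $y$ by at most $\beta/3$. By Lemma 3, each pass of the loop on line 6 multiplies the expected squared distance to $x^*$ by at most $1-\beta/3$. After $\lceil(6/\beta)\ln(1/\rho)\rceil$ passes, the total factor is at most $\rho^2$.

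*Time.* In every call with $\mu<2$ we have $16/\alpha^2\le s/r^2$, so $m\le s$. Apart from line 11, a correction uses three evaluator calls per terminal node, at most $s$ projections, and $O(sM)$ other work. The other work includes line 7 and the sampling, which takes $O(s)$ time by the alias method.

Fix an absolute constant $\kappa$ such that this work costs at most $\kappa C(s)$, and such that two iterations of line 3 on at most $s$ hands also cost at most $\kappa C(s)$. We claim that a correction costs at most $2\kappa C(s)$, including line 11.

If $\alpha\ge2$, the recursive call has accuracy parameter at least $1/4$. It performs at most two iterations of line 3, and the claim holds.

If $\alpha<2$, then

$$m\le\frac{16}{\alpha^2}+1\le\frac{20}{\alpha^2}\le\frac{5s}{4r^2}.$$

The recursive call has strength $\alpha\ge4/\sqrt m$, so its own value of $\beta$ is $1/r$. Since $s\le2n$, we have $\alpha\ge8/\sqrt{2n}$, so its accuracy parameter $\alpha/8$ is at least $1/(2n)$. By (5), it makes at most $r^2/4$ corrections. By induction, and because $C(m)/m$ is nondecreasing, their total cost is at most

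$$\frac{r^2}4\cdot2\kappa C(m)\le\frac{r^2}4\cdot2\kappa\cdot\frac5{4r^2}\,C(s)\le\kappa C(s).$$

This proves the claim.

The outermost call has $1/\beta=r\max\{1,4/(\mu\sqrt{2n})\}$. It makes $O(\beta^{-1}\log(3/\beta)\log(1/\rho))$ corrections, each of cost $O(C)$. The stated bound follows from $r=O(\log^2(4n))$ and $\log(3/\beta)=O(\log(4n/\mu))$. □

**Proof of Theorem 2.** From the definitions of $A$ and $\pi$, any two profiles $x,w$ satisfy

$$u(w^1,x^2)-u(x^1,w^2)=-4\langle A_\pi x,w\rangle_\pi .$$

Let $x^*$ solve $G(\pi,\mu,0)$. By (1) and (3), every profile $w$ satisfies

$$-\langle A_\pi x^*,w\rangle_\pi\le\mu\langle x^*,w-x^*\rangle_\pi\le\frac\mu4\|w\|_\pi^2\le\frac{\mu L}4 .$$

Using (1) once more, every profile $x$ has

$$\operatorname{gap}(x)\le\mu L+4\sqrt L\,\|x-x^*\|_\pi.\tag{10}$$

Set $\mu=\epsilon/(2L)$ and $\rho=\epsilon/(16L)$, and run Algorithm 1 from any profile. The initial distance to $x^*$ is at most $\sqrt L$, so the output $x$ satisfies $\mathbb E\|x-x^*\|_\pi^2\le\rho^2L$. By Markov's inequality, the last term of (10) exceeds $\epsilon/2$ with probability at most $64L^2\rho^2/\epsilon^2=1/4$. The gap is therefore at most $\epsilon$ with probability at least $3/4$.

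The gap can be computed exactly in $O(C)$ time, using one evaluator call per terminal node and one backward induction per hand. We repeat the run until the gap is at most $\epsilon$. The expected number of runs is at most $4/3$, and Theorem 1 gives the time bound. □

**Proof of Theorem 3.** If $n\ge(L/\epsilon)^{2/5}$, then $L/(\epsilon\sqrt n)\le(L/\epsilon)^{4/5}$ and Theorem 2 applies. Otherwise $n^2\le(L/\epsilon)^{4/5}$, so it suffices to solve the game in expected time $\tilde O(n^2C)$. We use the following result.

> **[8, Theorem 1.1].** Consider minimizing $c^\top y$ subject to $By=d$ and $\ell\le y\le\ell'$, with $k$ variables and $B$ of full row rank. Join two rows of $B$ when they share a variable, and suppose that a tree decomposition of this graph of width $\tau$ is given. Suppose that some solution of $By=d$ satisfies every bound with margin at least $\gamma$, and let $R=\|\ell'-\ell\|_2$. Then for $0<\eta\le1/2$, a feasible point whose objective is within $\eta\|c\|_2R$ of the optimum can be found in expected time $\tilde O(k\tau^2\log(R/(\eta\gamma)))$.

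*The linear program.* By splitting and contracting nodes, we may assume that each internal node $h$ of $\Gamma$ has exactly two children $h',h''$. This leaves the reach vectors and payoffs unchanged, and the new tree has $M'\le2M$ nodes.

For $i\in H_1$, $j\in H_2$ and each node $h$, introduce variables $x_i(h)\in[0,2]$ and $v_j(h)\in[-3,3]$. When the parent of $h$ belongs to player 2, also introduce a slack $t_j(h)\in[0,4]$. We maximize $\sum_jq_jv_j(\text{root})$ subject to $x_i(\text{root})=1$ and the following equations, for all $i$ and $j$.

- At a node $h$ of player 1: $x_i(h)=x_i(h')+x_i(h'')$ and $v_j(h)=v_j(h')+v_j(h'')$.
- At a node $h$ of player 2, for each child $g$: $x_i(g)=x_i(h)$ and $v_j(h)+t_j(g)=v_j(g)$.
- At a chance node $h$: $x_i(g)=x_i(h)$ for each child $g$, and $v_j(h)$ is the chance-weighted average of $v_j(h')$ and $v_j(h'')$.
- At a terminal node $z$: $v_j(z)=\sum_ip_iu_z(i,j)x_i(z)$.

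A feasible $x$ describes a strategy for player 1. Let $v^*$ be the values obtained from $x$ by the same recursion, taking the minimum over children at player 2's nodes. These are the values against a best response, and $|v_j^*(h)|\le\sum_ip_ix_i(h)\le1$. They are feasible, with slacks at most 2, and every feasible $v$ satisfies $v\le v^*$ by induction from the leaves. Hence the optimum is the value of the game, and each feasible point gives a strategy that guarantees at least its objective.

*Rank.* Ignoring the bounds, the equations can be solved for any right-hand side. First choose $x$ from the root down. Then choose $v$ from the leaves up, using the slacks at player 2's nodes. The matrix therefore has full row rank.

*Treewidth.* Each node carries $O(n)$ equations, and a variable of node $h$ occurs only in the equations of $h$ and its parent. Place these two sets of equations in a bag at $h$. The bags form a tree decomposition of width $O(n)$.

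*Margin.* Let player 1 choose each child in proportion to its number of leaves, so that $1/M'\le x_i(h)\le1$. Compute $v$ from the leaves up, taking the minimum over children minus $1/M'$ at player 2's nodes. Then $v^*-1\le v\le v^*$. Thus $v\in[-2,1]$ and $t\in[1/M',3]$, and the margin is at least $1/M'$.

*Time.* There are $O(nM)$ variables, the objective has norm at most 1, and $R=O(\sqrt{nM})$. With $\eta=\epsilon/(2R)$, the cited theorem gives a strategy that guarantees the game's value to within $\epsilon/2$, in expected time $\tilde O(Mn^3)$. Doing the same for player 2 gives a profile with gap at most $\epsilon$. Reading the payoffs takes at most $n$ evaluator calls per terminal node, which costs $O(nC)$. Since $C\ge Mn$, the total is $\tilde O(n^2C)$.

Any faster solver for this linear program, such as one using fast matrix multiplication [12], can be substituted in this step. □
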